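\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}
\title[One extra equation makes regular GAVE NP-hard]{Regular generalized absolute value equations: One extra equation makes them NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized absolute value equation (GAVE) $Ax-B|x|=b$ with $m$ equations and $n$ unknowns is regular if $A+BD$ has full rank for every $D\in[-I_n,I_n]$. For $m\geq n$, regularity gives uniqueness of solutions and a global error bound. For $m\leq n$, a regular GAVE can be solved with an amount of work that is polynomial in its size and condition number. In this paper, we prove that this fails as soon as $m=n+1$. Solving a regular GAVE with one extra equation is NP-hard under randomized reductions, even approximately and even if the condition number is at most $n^{\varepsilon}$. Under the randomized exponential time hypothesis, there is no polynomial-time method even if the condition number is bounded by an absolute constant. Each of our solvable instances admits a sketching matrix for which the randomized iterative method converges rapidly, so finding such a matrix is intractable as well. The proof constructs a piecewise linear map all of whose linearizations are close to rank-one maps with a common range. This range is spanned by an encoding of the satisfying assignment of a given formula.
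\end{abstract}

\maketitle

\section{Introduction}

The generalized absolute value equation (GAVE) asks for $x\in\R^n$ with
\begin{equation}\label{GAVE}
Ax-B|x|=b,
\end{equation}
where $A,B\in\R^{m\times n}$, $b\in\R^m$, and $|x|$ is taken entrywise. Most of its theory concerns $m=n$, where it is a form of the linear complementarity problem (LCP). Xie, Qi, and Han \cite{XQH} developed a theory for non-square matrices. They proved a global error bound for solvable problems in which $A+BD$ has full column rank for all $D\in[-I_n,I_n]$. They also introduced the randomized iterative method
\begin{equation}\label{RIM}
x^{k+1}=x^k-\alpha\frac{A^\top S_kS_k^\top(Ax^k-B|x^k|-b)}{\|S_k^\top A\|_2^2},
\end{equation}
where the sketching matrices $S_k$ follow a distribution chosen by the user. Their convergence theorem needs more than the error bound: it also compares the singular values of suitably weighted versions of $A$ and $B$.

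This leaves a basic question. Are uniqueness and a good error bound enough to solve \eqref{GAVE} efficiently, by a well-chosen sketch or by any other method? To make it quantitative, put
\begin{equation}\label{kappa}
\sigma:=\min_{D\in[-I_n,I_n]}\sigma_{\min\{m,n\}}(A+BD),\qquad
\Lambda:=\max_{D\in[-I_n,I_n]}\|A+BD\|_2,\qquad \kappa:=\Lambda/\sigma .
\end{equation}
We call the GAVE \emph{regular} if $\sigma>0$, and we call $\kappa$ its \emph{condition number}. If $m\ge n$ and $x^*$ is a solution, then
\[
\sigma\|x-x^*\|_2\leq\|Ax-B|x|-b\|_2\leq\Lambda\|x-x^*\|_2\qquad\text{for all }x\in\R^n .
\]
We determine for which shapes $(m,n)$ a regular GAVE can be solved with work polynomial in its size and $\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, the boundary lies between $m=n$ and $m=n+1$.

\subsection{Our contribution}
Our results are the following.
\begin{itemize}
\item[1.] Solving a regular GAVE with $m=n+1$ and $\kappa\leq n^\varepsilon$ is NP-hard under randomized reductions, even to relative residual $n^{-\varepsilon}$; see Theorem \ref{THM-poly}. The number of equations is optimal, because the case $m\leq n$ is tractable; see Proposition \ref{PROP-easy}.
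\item[2.] For $m=n+1$ and bounded $\kappa$, we give a reduction from satisfiability in subexponential time; see Theorem \ref{THM-const}. Under the randomized exponential time hypothesis, there is therefore an absolute constant bound on $\kappa$ for which no polynomial-time method exists.
\item[3.] For each solvable instance in these two theorems, the iteration \eqref{RIM} converges rapidly with a suitable sketch. Hence it is intractable to choose a good sketch, even when one is known to exist; see Remark \ref{REM}.
\end{itemize}

The difficulty is to keep regularity with only one extra equation. Any number of equations can be merged into one by summing their absolute residuals, but this need not preserve regularity. In our instances, the first $n$ equations have an obvious solution. If a given formula is satisfiable, they have another one, which is selected by the last equation. Some linearizations of the first $n$ equations are then singular, and the last row alone has to restore the rank of all of them. We force all these singularities to lie essentially along one direction, namely the encoded satisfying assignment, although the reduction does not know this assignment.

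\subsection{Related work}

\subsubsection{Solvability and error bounds}
For $m=n$, regularity is equivalent to unique solvability for every $b$ \cite{WS}, and it corresponds to the P-matrix property for the LCP. Zamani and Hlad\'{\i}k \cite{ZH} derived error bounds for $B=I$, and Xie, Qi, and Han \cite{XQH} extended them to rectangular pairs. Underdetermined problems are studied in \cite{CLL}.

\subsubsection{Existing methods}
Methods that allow $m>n$ include successive linearization \cite{Man}, alternating projections \cite{ACT}, the iteration \eqref{RIM}, and its recent variant with Polyak step-sizes \cite{CZHX}. Their known guarantees do not give efficiency under regularity alone. For the P-matrix LCP, interior point methods are polynomial in the input size and a condition measure \cite{KMNY,Ye}. The dependence on this measure was recently improved in \cite{EV,MVV}.

\subsubsection{Computational complexity}
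The general GAVE is NP-hard \cite{Man,Pro}, and so are the $P_0$-matrix LCP \cite{KMNY} and the inversion of ReLU networks \cite{LJDD}. These results do not impose injectivity. Testing regularity of interval matrices is also hard \cite{PR}, but this does not settle the cost of solving a problem that is known to be regular. Indeed, Megiddo \cite{Meg} showed that the P-matrix LCP, and thus the square regular GAVE, is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. In a different setting, Kudria and Luo \cite{KL} recently proved that lattice decoding is hard within the uniqueness radius. We know of no earlier hardness result for regular GAVE with $m-n$ bounded.

\subsubsection{Codes and probabilistically checkable proofs}
We use the isolation theorem \cite{VV}, the PCP theorem \cite{ALMSS,AS}, parallel repetition \cite{Raz}, and low-degree testing \cite{AKKLR,BKSSZ}. Extracting a strategy from squared Fourier coefficients is a standard device; see \cite{Has}. Section \ref{SEC-exp} uses expander codes \cite{SS,Tan}. Its local decoder is modeled on McShane's extension \cite{McS}, and its analysis involves a biased random walk, in the spirit of \cite{ABKLP}. The encoding in Section \ref{SEC-RM} is a tensor version of the Hadamard-based proof system in \cite{ALMSS}.

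\subsection{Organization}
Section \ref{SEC-pre} collects notation and known results. Section \ref{SEC-main} states the main theorems. Section \ref{SEC-frame} develops a general reduction, and Section \ref{SEC-cases} proves the theorems by applying it to two encodings. Section \ref{SEC-end} concludes. The longer proofs and a consequence for the LCP are in the appendices.

\section{Basic definitions and preliminaries}\label{SEC-pre}

\subsection{Basic definitions}
We write $[M]=\{1,\ldots,M\}$, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The set $[-I_n,I_n]$ consists of the diagonal matrices with entries in $[-1,1]$. Expectations are uniform unless stated otherwise. A norm without a subscript is the root mean square, $\|y\|^2=\E_i\,y_i^2$, unless other weights are specified. For $y\in\R^M$ and $T\in[M]^t$, we put $y_T=(y_{T_1},\ldots,y_{T_t})$. We identify $z\in\F_2$ with $(-1)^z\in\{\pm1\}$.

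Let $F(x)=Ax-B|x|$. Since the absolute value is $1$-Lipschitz, for all $x,\bar x$ there is $D\in[-I_n,I_n]$ with
\begin{equation}\label{slope}
|x|-|\bar x|=D(x-\bar x),\qquad F(x)-F(\bar x)=(A-BD)(x-\bar x).
\end{equation}

A \emph{formula} is a 3CNF formula, and its size $N$ is the number of variables plus the number of clauses. It is \emph{unambiguous} if it has at most one satisfying assignment. The randomized exponential time hypothesis asserts that, for some $c>0$, no randomized algorithm decides satisfiability of formulas with $v$ variables in time $O(2^{cv})$.

A \emph{constraint system} $\Psi$ of arity $q$ is a list of constraints on $\pm1$-valued variables. Each constraint is a predicate applied to a $q$-tuple of variables, with repetitions allowed. We let $\val(\Psi)$ be the largest fraction of constraints satisfied by one assignment.

\subsection{Some useful lemmas}

\begin{lemma}[\cite{VV}]\label{LEM-VV}
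There is a randomized polynomial-time map on formulas with the following properties. An unsatisfiable formula is always mapped to an unsatisfiable one. A satisfiable formula of size $N$ is mapped, with probability at least $1/\operatorname{poly}(N)$, to one with exactly one satisfying assignment.
\end{lemma}

\begin{lemma}[PCP theorem, \cite{ALMSS,AS}; see also \cite{AB}]\label{LEM-PCP}
There are constants $q$ and $\gamma>0$ and two polynomial-time algorithms as follows. The first maps a Boolean circuit $\Phi$ to a constraint system $\Psi$ of arity $q$, with $\val(\Psi)\leq1-\gamma$ if $\Phi$ is unsatisfiable. The second maps $\Phi$ and any satisfying input of $\Phi$ to an assignment satisfying all constraints of $\Psi$.
\end{lemma}

Let $c=(c_1,\ldots,c_r)$ be a tuple of constraints, and let $k\in[q]^r$. We denote by $\nu(c,k)$ the $r$-tuple whose $i$-th entry is the $k_i$-th variable of $c_i$. Let $\Sigma(c)$ be the set of $\theta\in(\{\pm1\}^q)^r$ whose $i$-th block satisfies the predicate of $c_i$ for every $i$. We write $\theta_k\in\{\pm1\}^r$ for the entries of $\theta$ selected by $k$. The next lemma is the parallel repetition theorem for the constraint--variable game, whose value is at most $1-\gamma/q$.

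\begin{lemma}[\cite{Raz}]\label{LEM-Raz}
For all $q$ and $\gamma,\eta>0$ there is $r$ such that the following holds. If $\Psi$ has arity $q$ and $\val(\Psi)\leq1-\gamma$, then all maps $c\mapsto\theta(c)\in(\{\pm1\}^q)^r$ and $\nu\mapsto\omega(\nu)\in\{\pm1\}^r$ satisfy
\[
\operatorname{Prob}_{c,k}\big(\theta(c)\in\Sigma(c)\ \text{and}\ \theta(c)_k=\omega(\nu(c,k))\big)\leq\eta^2 .
\]
\end{lemma}

\begin{lemma}[Theorem 1, \cite{BKSSZ}]\label{LEM-RM}
There is an absolute constant $\epsilon_1>0$ such that the following holds for $s>d$. If $z:\F_2^s\to\F_2$ has relative Hamming distance $\epsilon$ from the polynomials of degree at most $d$, then the sum of $z$ over a random affine subspace of dimension $d+1$ is nonzero with probability at least $\min\{2^d\epsilon,\epsilon_1\}$.
\end{lemma}

We also use two elementary facts about a polynomial function $P:\F_2^s\to\F_2$ of degree at most $d$. If $P\neq0$, then $P$ is nonzero on at least a fraction $2^{-d}$ of the points. Moreover, for all $\xi,\zeta_1,\ldots,\zeta_{d+1}\in\F_2^s$,
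\begin{equation}\label{selfcor}
P(\xi)=\sum_{\emptyset\neq I\subseteq[d+1]}P(\xi+\zeta_I),\qquad \zeta_I:=\sum_{i\in I}\zeta_i .
\end{equation}

\section{The complexity of regular GAVE}\label{SEC-main}

\subsection{The case $m\leq n$}
The following result locates the boundary. It comes from a standard smoothing and path-following argument (compare \cite{CQZ,KMNY}), and we claim no novelty for the method. The short proof is in Appendix \ref{APP-proofs}.

\begin{proposition}\label{PROP-easy}
Suppose that $m\leq n$, the GAVE \eqref{GAVE} is regular, and a number $K\geq\kappa$ is given. For $\epsilon\in(0,1)$, a point with $\|F(x)-b\|_2\leq\epsilon\|b\|_2$ can be found by solving $O(K^2\sqrt n\log(2nK/\epsilon))$ linear systems.
\end{proposition}

\subsection{The case $m=n+1$}

\begin{definition}\label{DEF-rep}
Consider a GAVE with rational data, $m=n+1$, $A=[I_n\ \ 0]^\top$, and $b\neq0$. We say that it \emph{$K$-represents} a formula $\varphi$ if the following statements hold.
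\begin{itemize}
\item[(i)] It is regular and $\kappa\leq K$.
\item[(ii)] If $\varphi$ is unsatisfiable, then $\|F(x)-b\|_2\geq\|b\|_2/K$ for all $x\in\R^n$.
\item[(iii)] If $\varphi$ is satisfiable, then the GAVE has a solution $x^*$. Moreover, there is a nonsingular $S\in\R^{m\times m}$ such that \eqref{RIM} with $\alpha=1$ and $S_k\equiv S$ satisfies
\[
\|x^k-x^*\|_2\leq K2^{-k/K}\|x^0-x^*\|_2\qquad\text{for all }x^0\text{ and }k.
\]
\end{itemize}
\end{definition}

These properties persist when $K$ is increased. Our main results are the next two theorems.

\begin{theorem}\label{THM-poly}
For every $\varepsilon>0$, there is a deterministic polynomial-time algorithm that maps each unambiguous formula to a GAVE, with $n$ unknowns and $n+1$ equations, that $n^\varepsilon$-represents it.
\end{theorem}

\begin{theorem}\label{THM-const}
For every $\varepsilon>0$, there are a constant $K$ and a deterministic algorithm that maps each unambiguous formula of size $N$, in time $2^{O(N^\varepsilon)}$, to a GAVE that $K$-represents it.
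\end{theorem}

By a \emph{solver} we mean a randomized algorithm for the following task. It receives a solvable regular GAVE with rational data, $m=n+1$, and $b\ne0$, together with an integer $K\geq\kappa$. With probability at least $1/2$, it returns a rational $x$ with $\|F(x)-b\|_2<\|b\|_2/K$.

\begin{corollary}\label{COR}
The following statements hold.
\begin{itemize}
\item[(i)] If a solver runs in time polynomial in the input length and $K$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] For every $\varepsilon>0$ there is a constant $K_\varepsilon$ with the following property. If a solver runs in polynomial time for $K=K_\varepsilon$, then satisfiability can be decided in randomized time $2^{O(N^\varepsilon)}$. In particular, the randomized exponential time hypothesis excludes such a solver for the absolute constant $K_{1/4}$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Lemma \ref{LEM-VV}, then Theorem \ref{THM-poly} or \ref{THM-const}, and then the solver, stopping each algorithm at its time bound. Accept if the output has residual less than $\|b\|_2/K$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with inverse polynomial probability. Polynomially many repetitions prove (i). For (ii), Lemma \ref{LEM-VV} produces formulas of size $O(N^c)$ for an absolute constant $c$, so we use Theorem \ref{THM-const} with $\varepsilon/c$. The last claim follows because a formula with $v$ variables has $O(v^3)$ distinct clauses.
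\end{proof}

\begin{remark}\label{REM}
{\bf (R1)} A sketch as in Definition \ref{DEF-rep}(iii) yields a solver. Indeed, starting from $x^0=0$, the relative residual is at most $K^22^{-k/K}$ by \eqref{slope}. Unless $\mathrm{NP}=\mathrm{RP}$, such a sketch cannot be found in polynomial time, even when its existence is promised.

{\bf (R2)} Appending equations $0=0$ extends the hardness to $m=n+k$ for every fixed $k\geq1$.

{\bf (R3)} A regular GAVE with $m\geq n$ has at most one solution. For rational data this solution has polynomial bit size, since it solves a linear system of full column rank. Solvability can therefore be expressed by an unambiguous formula. By Theorem \ref{THM-poly}, deciding solvability of regular GAVE with arbitrary $m\geq n$ and arbitrary $\kappa$ reduces deterministically to the case $m=n+1$, $\kappa\leq n^\varepsilon$.
\end{remark}

\section{A general reduction framework}\label{SEC-frame}

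\subsection{Circuits and their variations}
A \emph{max--min circuit}, or simply a \emph{circuit}, has nodes arranged in layers $V_0,\ldots,V_L$. The nodes of $V_0$ are the inputs, and those of $V_L$ are the outputs. We write $v^\ell$ for the vector of values on $V_\ell$. Each node $j\in V_\ell$ with $\ell\geq1$ is a \emph{gate}. It has a sign $s_j$ and two rational vectors $\beta_j,\beta'_j$ with $\|\beta_j\|_1,\|\beta'_j\|_1\leq1$, and it computes
\begin{equation}\label{gate}
v_j=\tfrac12(\beta_j+\beta'_j)^\top v^{\ell-1}+s_j\big|\tfrac12(\beta_j-\beta'_j)^\top v^{\ell-1}\big| .
\end{equation}
This is the maximum of the two linear forms if $s_j=1$, and their minimum if $s_j=-1$.

\begin{definition}
A \emph{variation} of a circuit assigns a real number $\delta_j$ to each node, such that every gate $j\in V_\ell$ satisfies
\[
|\delta_j|\leq\max\big\{|\beta_j^\top\delta^{\ell-1}|,\ |\beta_j'^\top\delta^{\ell-1}|\big\}.
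\]
The same definition applies to any range of consecutive layers.
\end{definition}

Variations describe the linearizations in which each absolute value receives its own slope in $[-1,1]$. They need not be differences of actual computations. Both $\|v^\ell\|_\infty$ and $\|\delta^\ell\|_\infty$ are nonincreasing in $\ell$.

We use three simple constructions. First, a gate with $\beta_j=\beta_j'$ computes a linear form, such as an average or a copy. Copies let us equalize depths. Second, a maximum or minimum of several linear forms is computed by a binary tree. At its root, $|\delta_j|$ is at most the largest absolute value of these forms on the variation. Third, Boolean circuits on $\{\pm1\}$ are simulated by maxima, minima, and negations. This also covers functions with values in $\{0,\pm1\}$, which are averages of two Boolean functions.

\subsection{A circuit whose variations have nearly rank one}
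The framework starts from the following data for a formula $\varphi$. Here $C\geq1$ and $q$ are integer constants, $\gamma>0$ is a constant, and $t:=64C^2$.

\begin{assumption}\label{ASS}
We are given a circuit $\Cor:\R^M\to\R^M$. For each $T\in[M]^t$ and $a\in\{\pm1\}^t$, we are also given a constraint system $\Psi_{T,a}$ of arity $q$, and a Boolean circuit $\Pi_{T,a}$ that maps $\{\pm1\}^M$ to assignments of its variables. They have the following properties.
\begin{itemize}
\item[(A1)] Every variation of $\Cor$ satisfies $\|\delta^{\rm out}\|_\infty\leq C\|\delta^{\rm in}\|$.
\item[(A2)] If $\varphi$ is unsatisfiable, then $\val(\Psi_{T,a})\leq1-\gamma$ for all $T,a$. In this case we put $y^*:=0$.
\item[(A3)] If $\varphi$ is satisfiable, then there is $y^*\in\{\pm1\}^M$ with $\Cor(y^*)=y^*$, such that $\Pi_{T,a}(y^*)$ satisfies $\Psi_{T,a}$ if $a=y^*_T$, and $\val(\Psi_{T,a})\leq1-\gamma$ if $a\neq y_T^*$.
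\end{itemize}
\end{assumption}

Put $\eta=2^{-t}/(16C)$ and take $r$ from Lemma \ref{LEM-Raz}. We build a circuit $\mathcal N$ with input $y\in\R^M$ and one output $\rho_{T,a}$ for each pair $(T,a)$. It has three stages.
\begin{enumerate}
\item[1.] Compute $\tilde y=\Cor(y)$.
\item[2.] For each $(T,a)$, compute a table $f$, indexed by the $r$-tuples $\nu$ of variables of $\Psi_{T,a}$ and by the sets $I\subseteq[r]$. We use simulated Boolean circuits which, whenever $\tilde y\in\{\pm1\}^M$, give
\[
f_\nu(I)=\mathbf 1[\tilde y_T=a]\prod_{i\in I}z_{\nu_i},\qquad z=\Pi_{T,a}(\tilde y).
\]
\item[3.] For $\omega\in\{\pm1\}^r$, let $\hat f_\nu(\omega)=2^{-r}\sum_I f_\nu(I)\prod_{i\in I}\omega_i$. Compute
\begin{equation}\label{out}
\rho_{T,a}=\max\Big\{0,\ \E_c\max_{\theta\in\Sigma(c)}\E_k\,\hat f_{\nu(c,k)}(\theta_k)\Big\}.
\end{equation}
\end{enumerate}
In \eqref{out}, $c$ ranges over the $r$-tuples of constraints of $\Psi_{T,a}$, and an empty maximum is zero. Each expression $\E_k\hat f_{\nu(c,k)}(\theta_k)$ is used as a single linear form in the table, and its coefficients have $1$-norm at most one. Each output gate has $\beta_j=0$ and $s_j=1$. For fixed $C,q,\gamma$, the construction takes time polynomial in the size of the data in Assumption \ref{ASS}.

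We apply two linear maps $g$ and $h$ to the outputs:
\begin{equation}\label{gh}
g_i(\rho)=\frac1t\sum_{s=1}^t\E_T\Big[\sum_a a_s\rho_{T,a}\ \Big|\ T_s=i\Big]\quad(i\in[M]),\qquad
h(\rho)=\E_T\sum_a\rho_{T,a}.
\end{equation}
The next proposition is the central step. It says that $g$ can vary substantially only along $y^*$, and that the single scalar $h$ records by how much.

\begin{proposition}\label{PROP-rank}
Under Assumption \ref{ASS}, every variation of $\mathcal N$ satisfies
\begin{equation}\label{rank}
\|g(\delta^L)-h(\delta^L)\,y^*\|\leq\tfrac14\|\delta^0\| .
\end{equation}
If $\varphi$ is satisfiable, then the output $\rho$ of $\mathcal N$ at $y^*$ satisfies $g(\rho)=y^*$ and $h(\rho)=1$.
\end{proposition}

\begin{proof}
We begin with the second claim. If $a\neq y^*_T$, the table vanishes and $\rho_{T,a}=0$. If $a=y_T^*$, then $\hat f_\nu(\omega)=\mathbf 1[\omega=z_\nu]$. Since $z$ satisfies $\Psi_{T,a}$, its restriction to $c$ belongs to $\Sigma(c)$. Every inner maximum in \eqref{out} thus equals one. Hence $\rho_{T,a}=\mathbf 1[a=y^*_T]$, and the claim follows from \eqref{gh}.

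Now fix a variation and put $R=C\|\delta^0\|$. By (A1), we have $|\delta_j|\leq R$ on all layers from the output of $\Cor$ onward. We may assume $R>0$. We first show that
\begin{equation}\label{atten}
|\delta_{T,a}|\leq\eta R\qquad\text{whenever }a\neq y_T^* .
\end{equation}
In this case $\val(\Psi_{T,a})\leq1-\gamma$. Let $u_\nu(I)$ be the variation at the table entry $f_\nu(I)$. Parseval's identity gives $\sum_\omega\hat u_\nu(\omega)^2\leq R^2$. We can therefore choose each $\omega(\nu)$ at random, so that it equals $\omega$ with probability at least $\hat u_\nu(\omega)^2/R^2$. If $\Sigma(c)\neq\emptyset$, let $\theta(c)$ maximize $|\E_k\hat u_{\nu(c,k)}(\theta_k)|$ over $\theta\in\Sigma(c)$. Otherwise choose $\theta(c)$ arbitrarily. The definition of a variation and Jensen's inequality give
\[
\delta_{T,a}^2\leq\E_{c,k}\Big[\mathbf 1[\theta(c)\in\Sigma(c)]\ \hat u_{\nu(c,k)}\big(\theta(c)_k\big)^2\Big].
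\]
The right-hand side is at most $R^2$ times the probability in Lemma \ref{LEM-Raz}, averaged over the choice of $\omega(\cdot)$. This proves \eqref{atten}.

Write $\delta^L=\delta'+\delta''$, where $\delta'$ contains the entries with $a=y^*_T$ and $\delta''$ contains the others. By \eqref{atten}, each of $|g_i(\delta'')|$ and $|h(\delta'')|$ is at most $2^t\eta R=\|\delta^0\|/16$. Thus $\delta''$ contributes at most $\|\delta^0\|/8$ to the left-hand side of \eqref{rank}. If $\varphi$ is unsatisfiable, then $\delta'=0$ and we are done.

Otherwise, let $\lambda(T)=\delta_{T,y_T^*}$ and $\lambda_s(i)=\E[\lambda\mid T_s=i]-\E\lambda$. Then
\[
g_i(\delta')-h(\delta')y_i^*=\frac{y_i^*}{t}\sum_{s=1}^t\lambda_s(i).
\]
The function $T\mapsto\lambda_s(T_s)$ is the orthogonal projection of $\lambda$ onto the mean-zero functions of $T_s$. These $t$ subspaces are mutually orthogonal, so $\sum_s\|\lambda_s\|^2\leq\E\lambda^2\leq R^2$. By convexity,
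\[
\|g(\delta')-h(\delta')y^*\|^2\leq\frac1t\sum_s\|\lambda_s\|^2\leq\frac{R^2}{t}=\frac{\|\delta^0\|^2}{64}.
\]
Adding the two contributions proves \eqref{rank}.
\end{proof}

\subsection{From the circuit to a GAVE}
For each node $j$ of $\mathcal N$, we introduce two unknowns $x_j,x'_j$ and use the abbreviation
\[
v_j:=|x_j|-1+s_j|x'_j|,
\]
with $s_j=1$ for the inputs. Consider the system
\begin{subequations}\label{sys}
\begin{align}
x_i&=1+g_i(v^L), & x'_i&=0 && (i\in V_0),\label{sys-a}\\
x_j&=1+\tfrac12(\beta_j+\beta_j')^\top v^{\ell-1}, & x'_j&=\tfrac12(\beta_j-\beta_j')^\top v^{\ell-1} && (j\in V_\ell,\ \ell\geq1),\label{sys-b}\\
1&=h(v^L).\label{sys-c}
\end{align}
\end{subequations}
Taking left-hand sides minus right-hand sides gives a residual $Ax-B|x|-b$ with $m=n+1$ and $A=[I_n\ \ 0]^\top$. The last residual at $x=0$ is $1+2^t$, so $b\neq0$.

It remains to scale the system. Choose rational weights $\mu_j>0$ whose sum on each layer is at most one, with $\mu_i=1/M$ on $V_0$. Give each layer the norm $\|v^\ell\|^2=\sum_{j\in V_\ell}\mu_jv_j^2$. We call $\Gamma\geq1$ a \emph{gain bound} if the following two conditions hold in these norms.
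\begin{itemize}
\item The maps $g$ and $h$, and the matrices with rows $(\beta_j^\top)_{j\in V_\ell}$ and $(\beta_j'^\top)_{j\in V_\ell}$, have operator norm at most $\Gamma$.
\item Every variation of the layers $V_\ell,\ldots,V_k$ satisfies $\|\delta^k\|\leq\Gamma\|\delta^\ell\|$.
\end{itemize}
Rescale the two unknowns and the two equations of node $j$ by the power of two in $[\sqrt{\mu_j},2\sqrt{\mu_j})$. This keeps the data rational and leaves $A$ unchanged.

\begin{proposition}\label{PROP-GAVE}
Suppose that Assumption \ref{ASS} holds and that $\Gamma$ is a gain bound. Then the scaled system \eqref{sys} $K$-represents $\varphi$ with $K=O(L^2\Gamma^5)$, where the implied constant is absolute.
\end{proposition}

The proof is in Appendix \ref{APP-proofs}. The reason for regularity is short. A null vector of $A-BD$ produces a variation with $\|\delta^0\|\leq\|g(\delta^L)\|$ by \eqref{sys-a} and $h(\delta^L)=0$ by \eqref{sys-c}. Then \eqref{rank} forces $\delta^0=0$.

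\section{Special cases: Two encodings}\label{SEC-cases}

\subsection{Expander codes}\label{SEC-exp}
Condition (A1) asks that every output be controlled by the average size of the input variation. The next lemma achieves this with polynomial length.

\begin{lemma}\label{LEM-exp}
Given $N$, one can construct in time polynomial in $N$ a binary linear code $\mathcal C\subseteq\{\pm1\}^M$ of dimension at least $N$, and a circuit $\Cor$ that fixes every codeword and satisfies {\rm(A1)} with $C=820$.
\end{lemma}

\begin{proof}
For a suitable large constant $\Delta$, the construction in \cite{LPS} gives a simple $\Delta$-regular graph on $W$ vertices, with $N\leq W\leq\operatorname{poly}(N)$, whose random walk matrix $P$ has all nontrivial eigenvalues in $[-1/40,1/40]$. Put $k=\lceil\Delta/20\rceil$. By the Gilbert--Varshamov bound, there is a binary linear code $\mathcal C_0$ of length $\Delta$, distance at least $k$, and dimension at least $2\Delta/3$. Order the edges at each vertex. Let $\mathcal C$ consist of the labelings of the $M=W\Delta/2$ edges whose restriction to every vertex lies in $\mathcal C_0$. Its dimension is at least $M-W\Delta/3=M/3\geq N$.

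For $i\in[\Delta]$ and $v\in\R^\Delta$, define
\[
\chi_i(v)=\max_{c\in\mathcal C_0,\ c_i=1}\ \ \min_{J\subseteq[\Delta],\ |J|=k}\ \frac1k\sum_{j\in J}c_jv_j .
\]
The maximum is over a nonempty set, because $\mathcal C_0$ contains the all-ones word. Let $v\in\mathcal C_0$. If $v_i=1$, the choice $c=v$ gives $\chi_i(v)=1$. If $v_i=-1$, every admissible $c$ differs from $v$ in at least $k$ places, so $\chi_i(v)=-1$. The function $\chi_i$ is computed by a circuit of constant size, whose variations satisfy
\begin{equation}\label{topk}
|\delta^{\rm out}|\leq\max_{|J|=k}\frac1k\sum_{j\in J}|\delta^{\rm in}_j| .
\end{equation}

The circuit $\Cor$ works in rounds $0,\ldots,s^*$, where $s^*=\lceil\log_2W\rceil$. In each round, every vertex applies $\chi_1,\ldots,\chi_\Delta$ to obtain an estimate for each of its edges. In round $0$, it applies them to the inputs on its edges. In later rounds, it applies them to the previous estimates of these edges held by their other endpoints. The output for an edge is the final estimate of one endpoint. Every codeword is fixed.

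Fix a variation. Let $p_s(u)$ be the largest $|\delta_j|$ over the estimates held by vertex $u$ in round $s$. By \eqref{topk}, $p_0(u)$ is at most $20$ times the average of $|\delta^{\rm in}|$ over the edges at $u$. Hence $\|p_0\|\leq20\|\delta^{\rm in}\|$. For $s\geq1$, \eqref{topk} gives $p_s\leq P_sp_{s-1}$ entrywise, where row $u$ of $P_s$ is the uniform distribution on some $k$ neighbors of $u$. In particular, $P_s$ is stochastic and $P_s\leq20P$ entrywise.

If $\pi\geq0$ has mean one, then so does $P_s^\top\pi$, and
\[
\|P_s^\top\pi\|\leq20\|P\pi\|\leq20\big(1+\|\pi\|/40\big)=20+\|\pi\|/2 .
\]
Start with the vector equal to $W$ at $u$ and zero elsewhere, whose norm is $\sqrt W$. Applying $P_{s^*}^\top,\ldots,P_1^\top$ in turn gives a vector $\pi$ with $\|\pi\|\leq40+2^{-s^*}\sqrt W\leq41$. Therefore
\[
p_{s^*}(u)\leq\E_{u'}\big[\pi(u')p_0(u')\big]\leq41\cdot20\,\|\delta^{\rm in}\|.\qedhere
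\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-poly}]
Take $\mathcal C$ and $\Cor$ from Lemma \ref{LEM-exp}. Compute an injective linear map $\Enc$ from the assignments of $\varphi$ into $\mathcal C$, together with a linear left inverse. Let $\Phi_{T,a}$ be a Boolean circuit that accepts $w$ exactly when $w$ satisfies $\varphi$ and $\Enc(w)_T=a$. Let $\Psi_{T,a}$ be the constraint system that Lemma \ref{LEM-PCP} assigns to $\Phi_{T,a}$. The Boolean circuit $\Pi_{T,a}$ applies the left inverse of $\Enc$ and then the second algorithm of Lemma \ref{LEM-PCP}.

If $\varphi$ is unsatisfiable, so is every $\Phi_{T,a}$, and (A2) holds. Otherwise $\varphi$ has a unique satisfying assignment $w^*$, and we put $y^*=\Enc(w^*)$. Then $\Phi_{T,a}$ is satisfiable exactly when $a=y_T^*$, and (A3) holds. Since $t$ is constant, all these data are constructed in polynomial time.

Give each layer uniform weights. Then $\|v^\ell\|\leq\|v^\ell\|_\infty\leq|V_\ell|^{1/2}\|v^\ell\|$. By Jensen's inequality, $g$ and $h$ have norm at most $2^t$. Thus $\Gamma=2^t+\max_\ell|V_\ell|$ is a gain bound, and Proposition \ref{PROP-GAVE} gives a $K$-representation with $K=\operatorname{poly}(N)$.

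Finally, add new unknowns with equations $x_j=0$, placed before the last equation, until $n^\varepsilon\geq K$. This does not change $\kappa$, because the choice $D=0$ shows that $\sigma\leq1\leq\Lambda$. It also preserves parts (ii) and (iii) of Definition \ref{DEF-rep}, with $S$ extended by the identity.
\end{proof}

\subsection{Reed--Muller codes}\label{SEC-RM}
To bound $K$ by a constant, we need a circuit of constant depth. We obtain one from a longer encoding that serves as its own probabilistically checkable proof.

\begin{lemma}\label{LEM-alg}
Fix an integer $d\geq1$. For an unambiguous formula of size $N$, data satisfying Assumption \ref{ASS} can be constructed in time $2^{O(N^{5/d})}$, with the following additional properties. We have $C=2^{d+1}$, the constants $q$ and $\gamma$ depend only on $d$, and every $\Pi_{T,a}$ is the identity. The $M$ coordinates are indexed by a vector space over $\F_2$, and on Boolean inputs
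\begin{equation}\label{corRM}
\Cor(y)_\xi=\E_{\zeta_1,\ldots,\zeta_{d+1}}\prod_{\emptyset\neq I\subseteq[d+1]}y_{\xi+\zeta_I}.
\end{equation}
Each product is computed by its own circuit of constant size that reads only its factors, and the average is a single gate.
\end{lemma}

The proof is in Appendix \ref{APP-proofs}.

\begin{proof}[Proof of Theorem \ref{THM-const}]
Apply Lemma \ref{LEM-alg} with $d=\lceil5/\varepsilon\rceil$. Each table entry of $\mathcal N$ depends on at most $t+r$ coordinates of $\tilde y$, and each inner maximum in \eqref{out} has at most $2^{qr}$ terms. Hence $\mathcal N$ can be built with a depth $L$ that depends only on $d$.

Let the weights be uniform on $V_L$, and define the others backward by
\begin{equation}\label{weights}
\mu_i=\frac12\sum_{j\in V_\ell}\mu_j\big(|\beta_{j,i}|+|\beta'_{j,i}|\big),\qquad i\in V_{\ell-1}.
\end{equation}
Their sum on each layer is at most one. A gate of weight zero is not read by any gate of positive weight, and we delete it. Proposition \ref{PROP-rank} remains valid, since a variation extends by zero to the deleted gates. The Cauchy--Schwarz inequality gives
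\begin{equation}\label{layergain}
\sum_{j\in V_\ell}\mu_j\big((\beta_j^\top v)^2+(\beta_j'^\top v)^2\big)\leq2\sum_{i\in V_{\ell-1}}\mu_iv_i^2 .
\end{equation}

The number $\mu_i$ is the probability of visiting $i$ in a backward random walk. This walk starts at a uniform output, moves from $j$ to $i$ with probability $(|\beta_{j,i}|+|\beta'_{j,i}|)/2$, and stops with the remaining probability. To reach $V_0$, it must pass through some output $\xi$ of $\Cor$. It then chooses uniform $\zeta_1,\ldots,\zeta_{d+1}$, and can end only at one of the points $\xi+\zeta_I$ with $I\ne\emptyset$. Each of these points is uniformly distributed. Thus \eqref{weights} gives $\mu_i\leq2^{d+1}/M$ on $V_0$.

Replace the weights on $V_0$ by $1/M$. Then \eqref{layergain} still holds for $\ell=1$ with an additional factor $2^{d+1}$. As before, $g$ and $h$ have norm at most $2^t$. Hence $\Gamma=2^{t+L+d}$ is a gain bound, and Proposition \ref{PROP-GAVE} gives a $K$ that depends only on $d$. The total time is $2^{O(N^{5/d})}$.
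\end{proof}

\section{Concluding remarks}\label{SEC-end}
Regularity and a moderate condition number make the GAVE tractable when $m\leq n$. We have shown that they do not when $m=n+1$, unless $\mathrm{NP}=\mathrm{RP}$. An efficient method for overdetermined problems therefore needs a further hypothesis, such as the singular value conditions in \cite{XQH}.

Two questions remain open. Our result for constant $\kappa$ uses a subexponential reduction, and we do not know whether the case $m=n+1$, $\kappa=O(1)$ is NP-hard under polynomial-time reductions. Also, our constants are very large, and it would be valuable to find the condition number at which one extra equation begins to cause hardness.

\begin{thebibliography}{99}
\bibitem{ACT} J.~H. Alcantara, J.-S. Chen, and M.~K. Tam. Method of alternating projections for the general absolute value equation. \emph{J. Fixed Point Theory Appl.}, 25, 2023.
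\bibitem{AKKLR} N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron. Testing Reed--Muller codes. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{AB} S. Arora and B. Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 1998.
\bibitem{AS} S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. \emph{J. ACM}, 45, 1998.
\bibitem{ABKLP} Y. Azar, A.~Z. Broder, A.~R. Karlin, N. Linial, and S. Phillips. Biased random walks. \emph{Combinatorica}, 16, 1996.
\bibitem{BKSSZ} A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed--Muller codes. In \emph{Proc. FOCS}, 2010. arXiv:0910.0641.
\bibitem{CQZ} L. Caccetta, B. Qu, and G. Zhou. A globally and quadratically convergent method for absolute value equations. \emph{Comput. Optim. Appl.}, 48, 2011.
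\bibitem{CLL} C. Chen, X. Li, and R.-C. Li. Solutions for underdetermined generalized absolute value equations. arXiv:2405.16172, 2024.
\bibitem{CZHX} J. Chen, Q. Zhang, D. Han, and J. Xie. Randomized iterative methods with Polyak step-size for solving generalized absolute value equations. arXiv:2608.00952, 2026.
\bibitem{EV} M. E.-Nagy and L.~A. V\'egh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.
\bibitem{KMNY} M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Springer, 1991.
\bibitem{KL} S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.
\bibitem{LJDD} Q. Lei, A. Jalal, I.~S. Dhillon, and A.~G. Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437, 2019.
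\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.
\bibitem{MVV} H. Ma, L.~A. V\'egh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
\bibitem{Man} O.~L. Mangasarian. Absolute value programming. \emph{Comput. Optim. Appl.}, 36, 2007.
\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem{Meg} N. Megiddo. A note on the complexity of P-matrix LCP and computing an equilibrium. IBM Research Report RJ 6439, 1988.
\bibitem{PR} S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems}, 6, 1993.
\bibitem{Pro} O. Prokopyev. On equivalent reformulations for absolute value equations. \emph{Comput. Optim. Appl.}, 44, 2009.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27, 1998.
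\bibitem{SS} M. Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{Tan} R.~M. Tanner. A recursive approach to low complexity codes. \emph{IEEE Trans. Inform. Theory}, 27, 1981.
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\bibitem{WS} S. Wu and S. Shen. On the unique solution of the generalized absolute value equation. \emph{Optim. Lett.}, 15:2017--2024, 2021.
\bibitem{XQH} J. Xie, H.-D. Qi, and D. Han. Randomized iterative methods for generalized absolute value equations: Solvability and error bounds. \emph{SIAM J. Optim.}, 35:1731--1760, 2025. arXiv:2405.04091.
\bibitem{Ye} Y. Ye. A further result on the potential reduction algorithm for the P-matrix linear complementarity problem. In \emph{Advances in Optimization and Parallel Computing}. North-Holland, 1992.
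\bibitem{ZH} M. Zamani and M. Hlad\'{\i}k. Error bounds and a condition number for the absolute value equations. \emph{Math. Program.}, 198:85--113, 2023.
\end{thebibliography}

\appendix
\section{Proof of the main results}\label{APP-proofs}

\subsection{Proof of Proposition \ref{PROP-easy}}
We may assume $b\neq0$. Let $\psi_\tau(s)=s^2/(2\tau)$ for $|s|\leq\tau$, and $\psi_\tau(s)=|s|-\tau/2$ otherwise. Its derivative lies in $[-1,1]$ and is $(1/\tau)$-Lipschitz. Moreover, $|\partial_\tau\psi_\tau|\leq1/2$ and $|\psi_\tau(s)-|s||\leq\tau/2$. Put $F_\tau(x)=Ax-B\psi_\tau(x)$, with $\psi_\tau$ applied entrywise. Note that $\|B\|_2\leq\Lambda$ and $\sigma\leq\|A\|_2\leq\Lambda$. We maintain the inequality
\begin{equation}\label{inv}
\|F_\tau(x)-b\|_2\leq\tau\sigma/\kappa,
\end{equation}
which holds for $x=0$ and $\tau=K^2\|b\|_2/\|A\|_2$.

The Jacobian $J$ of $F_\tau$ has full row rank, and its pseudoinverse satisfies $\|J^\dagger\|_2\leq1/\sigma$. The Newton step $u=-J^\dagger(F_\tau(x)-b)$ therefore has $\|u\|_2\le\tau/\kappa$, and
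\[
\|F_\tau(x+u)-b\|_2\leq\frac{\Lambda\|u\|_2^2}{2\tau}\leq\frac{\tau\sigma}{2\kappa}.
\]
Now replace $\tau$ by $(1-\vartheta)\tau$, where $\vartheta=1/(4K^2\sqrt n)$. The residual changes by at most $\Lambda\sqrt n\,\vartheta\tau/2\leq\tau\sigma/(8\kappa)$. Since $5/8<3/4\leq1-\vartheta$, inequality \eqref{inv} is restored, with room for rounding. After $k$ steps,
\[
\|F(x)-b\|_2\leq2\sqrt n\,\Lambda\tau\leq2\sqrt n\,K^3(1-\vartheta)^k\|b\|_2,
\]
which proves the proposition. \qed

\subsection{Proof of Proposition \ref{PROP-GAVE}}
We work with the unscaled system \eqref{sys} in weighted norms. The two unknowns and the two equations of node $j$ have weight $\mu_j$, and the last equation has weight one. These norms are within a factor two of the Euclidean norms for the scaled system.

\medskip\noindent\textbf{Step 1: The condition number.}
Fix $D\in[-I_n,I_n]$, with diagonal entries $d_j,d_j'$, and a vector $u$ with entries $u_j,u_j'$. Put
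\begin{equation}\label{defdelta}
\delta_j=d_ju_j+s_jd'_ju'_j .
\end{equation}
Let $e=(A-BD)u$. Denote its entries by $e_j,e_j'$ and $e_*$, and let $E$ be the norm of its first $n$ entries. Then
\begin{equation}\label{lin}
\begin{aligned}
u_i&=g_i(\delta^L)+e_i, & u_i'&=e_i' && (i\in V_0),\\
u_j&=\tfrac12(\beta_j+\beta_j')^\top\delta^{\ell-1}+e_j, & u_j'&=\tfrac12(\beta_j-\beta_j')^\top\delta^{\ell-1}+e_j' && (j\in V_\ell,\ \ell\ge1),
\end{aligned}
\end{equation}
and $e_*=-h(\delta^L)$. Since $\sum_\ell\|\delta^\ell\|^2\leq2\|u\|^2$, the gain bound gives $\|BDu\|\leq2\Gamma\|u\|$. Hence
\begin{equation}\label{upper}
\|e\|\leq3\Gamma\|u\| .
\end{equation}

For the lower bound, substitute \eqref{lin} into \eqref{defdelta}. We obtain
\[
\delta^0=J_0\,g(\delta^L)+\zeta^0,\qquad\delta^\ell=J_\ell\delta^{\ell-1}+\zeta^\ell\quad(\ell\geq1),
\]
where $\|\zeta^\ell\|\leq\sqrt2E$ for all $\ell\geq0$. Here $J_0$ is diagonal with entries in $[-1,1]$. For $\ell\geq1$, row $j$ of $J_\ell$ is
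\[
\tfrac12d_j(\beta_j+\beta_j')^\top+\tfrac12s_jd_j'(\beta_j-\beta_j')^\top .
\]
For real $p,p'$ we have $\frac12|p+p'|+\frac12|p-p'|=\max\{|p|,|p'|\}$. Applying consecutive matrices $J_\ell$ to any vector thus produces a variation. In particular, all consecutive products of $J_1,\ldots,J_L$ have norm at most $\Gamma$.

Put $\hat\delta=J_L\cdots J_1\delta^0$ and $G(\rho)=g(\rho)-h(\rho)y^*$. The map $G$ has norm at most $2\Gamma$, and $\|\delta^L-\hat\delta\|\leq\sqrt2L\Gamma E$. Proposition \ref{PROP-rank} gives $\|G(\hat\delta)\|\leq\|\delta^0\|/4$. Since
\[
g(\delta^L)=G(\hat\delta)+G(\delta^L-\hat\delta)-e_*y^*,
\]
we conclude that
\[
\tfrac34\|\delta^0\|\leq2\sqrt2L\Gamma^2E+\sqrt2E+|e_*|\,\|y^*\| .
\]
With $E':=E+|e_*|\,\|y^*\|$, this yields $\|\delta^0\|\leq6L\Gamma^2E'$. Therefore, for every $\ell$,
\begin{equation}\label{deltabound}
\|\delta^\ell\|\leq\Gamma\|\delta^0\|+\sqrt2L\Gamma E\leq8L\Gamma^3E' .
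\end{equation}
By \eqref{lin}, $\|u\|\leq E+8\sqrt{L+1}\,L\Gamma^4E'=O(L^2\Gamma^4)\|e\|$. Together with \eqref{upper}, this proves regularity and $\kappa=O(L^2\Gamma^5)$.

\medskip\noindent\textbf{Step 2: The unsatisfiable case.}
Let $\bar x$ have $\bar x_j=1$ and $\bar x'_j=0$ for all $j$. All $v_j$ vanish at $\bar x$, so $F(\bar x)-b=(0,\ldots,0,1)^\top$. By \eqref{slope} and \eqref{upper}, $\|b\|\leq1+3\Gamma\sqrt{L+1}$.

Given $x$, let $\varrho=\|F(x)-b\|$. Apply Step 1 to $u=x-\bar x$, with $D$ from \eqref{slope}. Then $E\leq\varrho$ and $|1+e_*|\leq\varrho$. Since $y^*=0$, we have $E'=E$, and \eqref{deltabound} gives $|e_*|=|h(\delta^L)|\leq8L\Gamma^4\varrho$. Thus $1\leq9L\Gamma^4\varrho$, and $\|b\|=O(L^2\Gamma^5)\varrho$.

\medskip\noindent\textbf{Step 3: The satisfiable case.}
Run $\mathcal N$ on $y^*$, and define $x^*$ by the right-hand sides of \eqref{sys-a} and \eqref{sys-b}, evaluated at the resulting node values. These values lie in $[-1,1]$, and $g$ maps the output to $y^*$ by Proposition \ref{PROP-rank}. Hence every unprimed coordinate $x_j^*$ is nonnegative. By \eqref{gate}, the quantities $v_j$ at $x^*$ are exactly the node values. Since $h$ maps the output to one, $x^*$ solves \eqref{sys}.

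Let $S^\top$ be the nonsingular row operation that subtracts $y_i^*$ times the last equation from the equation of $x_i$, for each $i\in V_0$. In the scaled system we take the corresponding row operation. The last row of $A$ is zero, so $S^\top A=A$. The iteration \eqref{RIM} thus becomes $x\mapsto x-A^\top S^\top(F(x)-b)$. It replaces each unknown by the right-hand side of its equation in \eqref{sys}, except that
\[
x_i\ \mapsto\ 1+y_i^*+G_i(v^L)\qquad(i\in V_0).
\]

Let $u(k)=x^k-x^*$, and define $\delta(k)$ by \eqref{defdelta}, with $D$ from \eqref{slope}. The block $u^\ell(k+1)$ is obtained from $\delta^{\ell-1}(k)$, with layers counted modulo $L+1$. The formulas are those in \eqref{lin}, with $e=0$ and with $G$ in place of $g$. We can therefore follow each initial block $u^\ell(0)$ around the cycle of layers. Along its way, the vectors $\delta^\ell(k),\delta^{\ell+1}(k+1),\ldots$ form a variation until layer $L$ is reached.

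The block arrives at layer $0$ within $L+1$ steps, and up to that time its norm grows by a factor at most $2\sqrt2\Gamma^2$. At each arrival its primed entries vanish, so $\|\delta^0\|\leq\|u^0\|$. By \eqref{rank}, each further full cycle multiplies its norm by at most $1/4$. Within a cycle, its norm is at most $\Gamma^2$ times the norm at the last arrival. Summing the squares over the blocks gives
\[
\|u(k)\|\leq O(\Gamma^4)\,4^{-k/(L+1)}\|u(0)\| .
\]
This proves part (iii) of Definition \ref{DEF-rep}. \qed

\subsection{Proof of Lemma \ref{LEM-alg}}

\noindent\textbf{Step 1: Quadratic equations.}
A clause can be written as $l_1l_2l_3=0$, with affine forms $l_i$ over $\F_2$. Replace it by $o=l_1l_2$ and $ol_3=0$, where $o$ is a new variable. Put $H=\lceil N^{1/d}\rceil$. After adding variables that are forced to be zero and trivial equations, and using $w_j^2=w_j$, we obtain a system
\begin{equation}\label{quad}
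\sum_{j,k\in[H]^d}Q_{cjk}\,w_jw_k=\tau_c\qquad(c\in[2H]^d).
\end{equation}
Its solutions are in bijection with the satisfying assignments of $\varphi$.

\medskip\noindent\textbf{Step 2: Polynomial identities.}
For a tuple of vectors $x=(x_1,\ldots,x_d)$ and a multi-index $j$, write $x^j=\prod_ix_i(j_i)$. Let
\[
\mathbb X=(\F_2^H)^d,\qquad\mathbb Y=\big(\F_2^{2H}\otimes(\F_2^H)^{\otimes4}\big)^d .
\]
For a polynomial function $P$ on $\mathbb X\times\mathbb Y$ of degree at most $d$, put $P_1=P(\cdot,0)$ and $P_2=P(0,\cdot)$. Consider the following $2d+3$ identities. In them, $p\in(\F_2^{2H})^d$ and $u,u',x,x'\in\mathbb X$, and tensor products of tuples are taken block by block.
\begin{itemize}
\item[(I1)] $P(x,Y)=P_1(x)+P_2(Y)$.
\item[(I2)] Each of $P_1$ and $P_2$ is additive in each of its $d$ blocks.
\item[(I3)] $P_2(p\otimes u\otimes u'\otimes x\otimes x')=\big(\sum_{c,j,k}Q_{cjk}\,p^cu^ju'^k\big)P_1(x)P_1(x')$.
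\item[(I4)] $P_2(p_1\otimes Z,\ldots,p_d\otimes Z)=\sum_c\tau_cp^c$, where $Z=\sum_{i,i'\in[H]}\mathbf e_i\otimes\mathbf e_{i'}\otimes\mathbf e_i\otimes\mathbf e_{i'}$ and the $\mathbf e_i$ are the unit vectors.
\end{itemize}
By (I2), $P_1(x)=\sum_jw_jx^j$ for a unique $w$. For each $w$, the right-hand side of (I3) is multilinear in its $5d$ vector arguments. Hence exactly one multilinear $P_2$ satisfies (I3), and (I1) then determines $P$, which has degree at most $d$. Expanding $Z$ and using (I3), we see that the left-hand side of (I4) equals $\sum_cp^c\sum_{j,k}Q_{cjk}w_jw_k$. So (I4) is equivalent to \eqref{quad}.

Consequently, no $P$ satisfies all the identities if $\varphi$ is unsatisfiable. Otherwise exactly one does, and we let $y^*$ be its table of values. The table has length $M=|\mathbb X\times\mathbb Y|=2^{O(dH^5)}$.

Each identity involves at most three values of $P$. For any $P$ of degree at most $d$, both sides have degree at most $5d$ in the free variables. A false identity therefore fails at a random point with probability at least $2^{-5d}$.

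\medskip\noindent\textbf{Step 3: The constraint systems.}
The variables of $\Psi_{T,a}$ are the values of a function $z:\mathbb X\times\mathbb Y\to\F_2$. A \emph{corrected value} of $z$ at $\xi$ is the sum $\sum_{I\neq\emptyset}z(\xi+\zeta_I)$, with fresh uniform $\zeta_1,\ldots,\zeta_{d+1}$. The system has one constraint for each outcome of the independent random choices in the following checks, and this constraint requires all the checks to pass.
\begin{itemize}
\item The sum of $z$ over a random affine subspace of dimension $d+1$ is zero.
\item Each identity holds at a random point, with corrected values of $z$ in place of the values of $P$.
\item The corrected values at the points of $T$ equal $a$.
\end{itemize}
A constraint uses at most $t'=t+6d+9$ corrected values. Its arity thus depends only on $d$. There are $M^{O(1)}$ constraints, with an exponent that depends only on $d$. By \eqref{selfcor}, in the satisfiable case $y^*$ satisfies $\Psi_{T,y^*_T}$.

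Suppose now that $\varphi$ is unsatisfiable or that $a\neq y_T^*$, and let $z$ be arbitrary. Put $\epsilon_0=2^{-d-2}/t'$. If $z$ has distance more than $\epsilon_0$ from the polynomials of degree at most $d$, then the first check fails with probability at least $\min\{2^d\epsilon_0,\epsilon_1\}$, by Lemma \ref{LEM-RM}.

Otherwise, let $P$ be such a polynomial within distance $\epsilon_0$ of $z$. Condition on the points at which corrected values are requested. Each $\xi+\zeta_I$ is uniform. By \eqref{selfcor} and the union bound, all corrected values agree with $P$ with probability at least $1-t'2^{d+1}\epsilon_0=1/2$. By Step 2, either $P$ violates an identity, or its table is $y^*$ and differs from $a$ on $T$. Some check therefore fails with probability at least $2^{-5d-1}$. This proves the bounds on $\val(\Psi_{T,a})$ in (A2) and (A3), with
\[
\gamma=\min\{2^d\epsilon_0,\ \epsilon_1,\ 2^{-5d-1}\}.
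\]

\medskip\noindent\textbf{Step 4: The circuit $\Cor$.}
By \eqref{selfcor}, the circuit \eqref{corRM} fixes $y^*$ in the satisfiable case. Every variation satisfies
\[
|\delta^{\rm out}_\xi|\leq\E_{\zeta}\max_{I\neq\emptyset}|\delta^{\rm in}_{\xi+\zeta_I}|\leq2^{d+1}\,\E_{\xi'}|\delta^{\rm in}_{\xi'}|\leq2^{d+1}\|\delta^{\rm in}\| ,
\]
which is (A1). The construction takes time $M^{O(1)}=2^{O(N^{5/d})}$. \qed

\section{A consequence for the LCP}\label{APP-LCP}
A matrix $Q$ is a P-matrix exactly when each $z\neq0$ has an index $i$ with $z_i(Qz)_i>0$. The LCP with such a matrix is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ \cite{Meg}. Consider instead the LCP on a hyperplane,
\begin{equation}\label{LCP}
w=Qz+q,\qquad w,z\geq0,\qquad w^\top z=0,\qquad a^\top z=a_0,
\end{equation}
and ask for the P-matrix property along that hyperplane.

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves \eqref{LCP} under the following promise: a solution exists, and each $z\neq0$ with $a^\top z=0$ has an index $i$ with $z_i(Qz)_i>0$.
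\end{corollary}

\begin{proof}
Take the GAVE constructed for Theorem \ref{THM-poly}. Let $B_0$ and $b_0$ be the first $n$ rows of $B$ and $b$, and let $c^\top$ and $b_*$ be their last rows. The matrix $B_0$ moves the block of each layer to the next layer, cyclically. Every output gate has $\beta_j=0$ and $s_j=1$. A block that $B_0$ moves into layer $L$ therefore has $u_j+u_j'=0$, and is annihilated by the next application of $B_0$. Hence $B_0$ is nilpotent and $I-B_0$ is nonsingular.

Let $w$ and $z$ be the positive and negative parts of $x$. The GAVE is then equivalent to \eqref{LCP} with
\[
Q=(I-B_0)^{-1}(I+B_0),\quad q=(I-B_0)^{-1}b_0,\quad a^\top=c^\top(Q+I),\quad a_0=-b_*-c^\top q .
\]
Suppose that $a^\top z=0$ and $z_i(Qz)_i\leq0$ for all $i$, and put $u=Qz-z$. Then $|Qz+z|\leq|u|$, so $Qz+z=Du$ for some $D\in[-I_n,I_n]$. The definitions of $Q$ and $a$ give $(A-BD)u=0$. Regularity implies $u=0$, and thus $2z=Du-u=0$. The promise therefore holds whenever the unambiguous formula is satisfiable, and we conclude as in Corollary \ref{COR}.
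\end{proof}

\end{document}
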